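\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\eq}{\triangleq}
\newcommand{\E}{{\bf E}}
\newcommand{\p}{{\sf p}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{{\sf P}}
\newcommand{\UU}{{\sf U}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\begin{center}
{\Large\bf Error Exponents of Almost Cover-Free Codes and Designs:\\[4pt]
Random Coding Is Optimal up to a Constant Factor\\[4pt]
at Intermediate Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad A set of $s$ codewords of a binary code is
{\em $(s,\ell)$-bad} if their disjunction covers the conjunction of $\ell$ other
codewords. Almost cover-free $(s,\ell)$-codes, introduced by D'yachkov, Vorobyev,
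Polyanskii and Shchukin, are codes with a small fraction of bad sets. The error
exponent $\E(s,\ell,R)$ measures how fast this fraction can decay at rate $R$.
We prove an upper bound on the exponent that applies to arbitrary codes.
For fixed $\ell\ge1$, $s\to\infty$ and $s^{-\ell-1}\log s\ll R\ll s^{-\ell}$,
it exceeds the random coding exponent by a factor of at most $10/3$. Hence
$\E(s,\ell,R)$ has exact order $s^{-\ell}$ in this range. The upper bound implied
by known results on zero-error codes is larger by a factor of order $\ell\log s$.
We also determine the error exponent of almost cover-free designs within the
factor $10/3$, for fixed $\ell$, $s\to\infty$ and $s^{-2}\log s\ll R\ll s^{-1}$.
For large $s$, the known lower bound on the capacity of the codes cannot be improved
by more than $10/3$ through a plain union bound, whatever ensemble is used.
The capacity itself is not determined here.

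\medskip

{\sl Index terms}.\quad {\sf Almost cover-free codes and designs, error probability
exponent, converse bounds, nonadaptive group testing, search of supersets, entropy method}.

\section{Statement of Problem and Results}

\subsection{Notations and Definitions}

We follow the terminology of~\cite{main}. Let $[n]\eq\{1,\dots,n\}$.
A {\em code} $X$ of length $N$ and size $t$ is a binary $N\times t$ matrix.
Its columns $x(1),\dots,x(t)$ are identified with subsets of $[N]$, so that
disjunction is union and conjunction is intersection. It is an {\em $(N,R)$-code}
if $t=\lceil2^{RN}\rceil$. Rates and exponents are measured in bits. Entropy $H$,
mutual information $I$, divergence $D$ and the function
$h(a)\eq-a\ln a-(1-a)\ln(1-a)$ are measured in nats. We write $u\ll v$ if $u/v\to0$.

\medskip
\textbf{Definition 1.}~\cite{main}\quad A pair of disjoint sets $\cS,\cL\subset[t]$
with $|\cS|=s$, $|\cL|=\ell$ is {\em covering} if
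$$
\bigcap_{j\in\cL}x(j)\,\subseteq\,\bigcup_{j\in\cS}x(j).
$$
An $s$-set $\cS$ is {\em bad} if it forms a covering pair with some $\cL$.
Let $\epsilon(X)$ be the fraction of bad $s$-sets. We call $X$ a
{\em CF $(s,\ell,\epsilon)$-code} if $\epsilon(X)\le\epsilon$.
The {\em error exponent} and the {\em capacity} are
$$
\E(s,\ell,R)\eq\limsup_{N\to\infty}\frac{-\log_2\min_X\epsilon(X)}{N},\qquad
C(s,\ell)\eq\sup\{R:\E(s,\ell,R)>0\},
$$
where the minimum is over all $(N,R)$-codes.

\medskip
Codes with $\epsilon(X)=0$ are the ordinary cover-free codes~\cite{ks,mp}.
Their rate is denoted by $R(s,\ell)$.

\medskip
\textbf{Definition 2.}\quad Let $\cM(X)$ be the number of covering pairs divided by
$\binom ts$, that is, the mean number of $\ell$-sets covered by a random $s$-set.
The {\em first-moment capacity} $C^*(s,\ell)$ is the supremum of all $R$ such that
$(N,R)$-codes with $\cM(X)\le1$ exist for infinitely many $N$.

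\medskip
Clearly,
\begin{equation}\label{sandwich}
\cM(X)\Big/\binom{t-s}{\ell}\,\le\,\epsilon(X)\,\le\,\cM(X).
\end{equation}
The right inequality is the union bound. No ensemble of codes can be shown to have
small error at a rate above $C^*(s,\ell)$ by averaging this inequality.

\medskip
\textbf{Definition 3.}~\cite{main}\quad A {\em superset} $\p$ is an unordered family
of $s$ disjoint $\ell$-subsets of $[t]$. Its {\em outcome} is
$\bigcup_{P\in\p}\bigcap_{j\in P}x(j)$. A superset is {\em bad} if another superset
has the same outcome. Let $\hat\epsilon(X)$ be the fraction of bad supersets.
The {\em error exponent of almost cover-free designs} $\hat\E(s,\ell,R)$ is defined
like $\E(s,\ell,R)$, with $\hat\epsilon(X)$ in place of $\epsilon(X)$.

\subsection{Earlier Bounds}

Put
$$
B=B(s,\ell)\eq\max_{0\le Q\le1}Q^\ell(1-Q)^s=\frac{s^s\ell^\ell}{(s+\ell)^{s+\ell}}.
$$
For fixed $\ell$ and $s\to\infty$ we have $B\sim\ell^\ell e^{-\ell}s^{-\ell}$.
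If the entries of $X$ are independent and equal to $1$ with probability
$\ell/(s+\ell)$, then a given pair is covering with probability $(1-B)^N$.
This gives the elementary random coding bounds
\begin{equation}\label{rc}
\min_X\cM(X)\le t^\ell e^{-BN},\qquad \E(s,\ell,R)\ge B\log_2e-\ell R .
\end{equation}
D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{main} analysed the ensemble of
constant weight codes. They obtained a lower bound on $\E(s,\ell,R)$ and deduced,
for fixed $\ell\ge2$ and $s\to\infty$, that
\begin{equation}\label{their}
C(s,\ell)\ge\frac{\ell^{\ell-1}\log_2e}{e^\ell s^\ell}\,(1+o(1)).
\end{equation}
They also showed that $\E(s,\ell,R)\le\hat\E(s,\ell,R)$.
Polyansky~\cite{pol} later proved an upper bound on $C(s,\ell)$ that is asymptotically
$\ell e/\log_2e$ times the right side of~\eqref{their}.
For $\ell=1$, the exponent of the constant weight ensemble was studied in~\cite{ld},
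explicit codes were analysed in~\cite{bm,ts}, and the capacity of designs is $1/s$~\cite{mal}.

Below the capacity, the only upper bound on $\E(s,\ell,R)$ for arbitrary codes that we
know of comes from expurgation. Take a random subcode and delete one codeword from
each bad set. This shows that $\E(s,\ell,R)\le(s-1)R(s,\ell)$ for $s\ge2$ and $R>R(s,\ell)$.
The upper bound on $R(s,\ell)$ quoted in~\cite{main} (see~\cite{rate}) then gives
\begin{equation}\label{old}
\E(s,\ell,R)\le\frac{(\ell+1)^{\ell+1}}{2e^{\ell-1}}\,\frac{\log_2s}{s^\ell}\,(1+o(1)),
\qquad s\to\infty.
\end{equation}
The gap between~\eqref{rc} and~\eqref{old} is a factor of order $\ell\log s$.
It is inherited from the long-standing gap for zero-error codes. We show that
for the error exponent this factor can be replaced by an absolute constant.

\subsection{Upper Bounds for Almost Cover-Free Codes}

For $q\eq s/\ell\ge10$ define
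\begin{equation}\label{const}
R_0=R_0(s,\ell)\eq14\,B\,\frac{\log_2q}{q},\qquad
c(q)\eq\frac{c_0}{\beta}\exp\left\{\frac{3\beta}{4c_0}\right\},
\end{equation}
where $\beta\eq\frac23-\frac4{3q}$ and $c_0\eq\frac14+\ln4$.
The function $c(q)$ is decreasing, and
$$
c(10)=3.917\ldots<4,\qquad \lim_{q\to\infty}c(q)=3.331\ldots<\tfrac{10}{3}.
$$

\textbf{Theorem 1.} (Error exponent of codes.)

\textbf{Claim 1.}\quad {\em If $\ell\ge1$, $s\ge10\ell$ and $R>R_0$, then}
\begin{equation}\label{T1}
B\log_2e-\ell R\;\le\;\E(s,\ell,R)\;\le\;\frac{c(s/\ell)\,B\log_2e}{1-R_0/R}.
\end{equation}

\textbf{Claim 2.}\quad {\em Let $\ell\ge1$ be fixed, $s\to\infty$ and
$s^{-\ell-1}\log s\ll R\ll s^{-\ell}$. Then for all large $s$}
$$
(1-o(1))\,\frac{\ell^\ell\log_2e}{e^\ell s^\ell}\;\le\;\E(s,\ell,R)\;\le\;
\frac{10}{3}\cdot\frac{\ell^\ell\log_2e}{e^\ell s^\ell}.
$$

In particular, $\E(s,\ell,R)$ lies between $\frac12B\log_2e$ and $8B\log_2e$ whenever
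$s\ge10\ell$ and $2R_0\le R\le B\log_2e/(2\ell)$. This interval is nonempty when
$s\ge56\,\ell^2\ln(s/\ell)$.

Some lower limit on $R$ is necessary, because the exponent is infinite for $R<R(s,\ell)$.
For fixed $\ell$, the threshold $R_0$ has order $s^{-\ell-1}\log s$, the same as the
known upper bound on $R(s,\ell)$. So Claim 2 covers, up to its two ends, the whole
range between that bound and the capacity.

Let $N_\epsilon(t,s,\ell)$ be the least length of a CF $(s,\ell,\epsilon)$-code of size $t$.

\medskip
\textbf{Theorem 2.} (First-moment capacity and minimal length.)\quad
{\em Let $\ell\ge1$ and $s\ge10\ell$.}

\textbf{Claim 1.}\quad {\em We have
$$
\frac{B\log_2e}{\ell}\;\le\;C^*(s,\ell)\;\le\;c(s/\ell)\,\frac{B\log_2e}{\ell}+R_0 .
$$
In particular, for fixed $\ell$ and all large $s$,
$$
C^*(s,\ell)\le\frac{10}{3}\cdot\frac{\ell^{\ell-1}\log_2e}{e^\ell s^\ell}.
$$}

\textbf{Claim 2.}\quad {\em Fix $\gamma$ with
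$\ell\le\gamma\le\dfrac{s}{\ell\log_2(s/\ell)}$ and put $\epsilon=t^{-\gamma}$.
Then for all large $t$}
$$
\frac1{20}\cdot\frac{\log_2(1/\epsilon)}{B(s,\ell)}\;\le\;N_\epsilon(t,s,\ell)\;\le\;
1.4\cdot\frac{\log_2(1/\epsilon)}{B(s,\ell)}.
$$

By Claim 1, for large $s$, any family of codes that improves~\eqref{their} by more than
$10/3$ must have $\cM(X)>1$. Its covering pairs would therefore have to be concentrated on a
vanishing fraction of the $s$-sets. We do not exclude such codes, and we obtain no new
upper bound on $C(s,\ell)$.

\subsection{Upper Bounds for Almost Cover-Free Designs}

\textbf{Theorem 3.} (Error exponent of designs.)

\textbf{Claim 1.}\quad {\em Let $\ell\ge1$, $s\ge21$, $s'\eq\lfloor(s-1)/2\rfloor$ and
$R>R_0(s',1)$. Then}
$$
\left(1-\frac1s\right)\left[\frac{2\log_2e}{es}\bigl(1-s^{-1/\ell}\bigr)^\ell-4\ell R\right]
\le\hat\E(s,\ell,R)\le\frac{c(s')\,B(s',1)\log_2e}{1-R_0(s',1)/R}.
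$$

\textbf{Claim 2.}\quad {\em Let $\ell\ge1$ be fixed, $s\to\infty$ and
$s^{-2}\log s\ll R\ll s^{-1}$. Then for all large $s$}
$$
(1-o(1))\,\frac{2\log_2e}{es}\;\le\;\hat\E(s,\ell,R)\;\le\;\frac{10}{3}\cdot\frac{2\log_2e}{es}.
$$

In the nonadaptive search of a uniformly random superset, the best decoder errs with
probability between $\hat\epsilon(X)/2$ and $\hat\epsilon(X)$. Theorem 3 therefore
bounds the reliability of every test matrix with every decoder. The case $\ell=1$
is classical group testing with $s$ defectives.

\subsection{The Covering Inequality}

All our upper bounds follow from one inequality. Suppose that a set $y(a)\subseteq[N]$
is assigned to each tuple $a\in[t]^d$. Choose $a_1,\dots,a_\ell,b_1,\dots,b_s\in[t]^d$
independently and uniformly. Let $\pi(y)$ be the probability of the event
$$
\cC\eq\Bigl\{\text{all $d(s+\ell)$ entries of the tuples are distinct, and }
\bigcap_{j=1}^\ell y(a_j)\subseteq\bigcup_{j=1}^s y(b_j)\Bigr\}.
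$$

\textbf{Theorem 4.} (Covering inequality.)\quad {\em Fix $d\ge1$, $\ell\ge1$,
$s\ge10\ell$ and $R>R_0(s,\ell)$. For every $t\ge2^{RN}$ and every assignment $y$,
$$
-\log_2\pi(y)\le\frac{c(s/\ell)\,B\log_2e}{1-R_0/R}\,N\,(1+o(1)),\qquad N\to\infty,
$$
where the term $o(1)$ depends only on $d,\ell,s,R$ and $N$.}

\medskip
The difficulty is the distinctness requirement. The degenerate choice $b_1=a_1$ has
probability $t^{-d}$, which at low rates is far larger than the probability to be estimated.
For independently selected defectives, covering probabilities are usually bounded
by the Harris--FKG inequality~\cite{har,mt,cghl}. Passing from that model to exactly
$s$ defectives costs an additive error that does not decrease with $N$.

Our proof builds on three known ideas.
\begin{itemize}
\item We discard the rows settled by most of the codewords, as in the recursive bounds
for cover-free codes that go back to Engel~\cite{eng}; see also~\cite{rate,pol}.
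\item We cut a codeword into short pieces and cover each piece by a different codeword,
as in the own-subset method~\cite{eff,rus,fur}.
\item We draw the covering codeword as a conditionally independent copy and estimate
entropies. This device appears in proofs of the spread lemma~\cite{tao,mnsz} and in work
on Sidorenko's conjecture~\cite{sze}.
\end{itemize}
Used directly, the own-subset method pays about $\log(s/\ell)$ for each covered row.
The new step removes this logarithm. The copy does not reveal which of its many short
pieces it was chosen to contain, and this uncertainty is subtracted from the cost
in~\eqref{four}. A potential function (Lemma 1) then handles the case where a copy
covers much more than the prescribed piece.

\section{Proofs of Theorems 1 and 2}

Apply Theorem 4 with $d=1$ and $y(j)=x(j)$. Given that the indices are distinct, they
form a uniformly random pair of disjoint sets $(\cS,\cL)$. By~\eqref{sandwich},
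\begin{equation}\label{link}
\pi(y)\,\le\,\cM(X)\Big/\binom{t-s}{\ell}\,\le\,\epsilon(X).
\end{equation}

\textbf{Proof of Theorem 1.}\quad The lower bound in~\eqref{T1} is~\eqref{rc}. The upper
bound follows from~\eqref{link} and Theorem 4. Under the assumptions of Claim 2 we have
$B\sim\ell^\ell e^{-\ell}s^{-\ell}$, $R_0/R\to0$ and $\ell R=o(B)$. Since
$\lim c(q)<10/3$, Claim 2 follows from Claim 1. $\qquad\square$

\medskip
\textbf{Proof of Theorem 2.}\quad The lower bound in Claim 1 follows from~\eqref{rc}.
Suppose that $R>R_0$ and that $(N,R)$-codes with $\cM(X)\le1$ exist for infinitely many $N$.
For these codes~\eqref{link} gives $-\log_2\pi(y)\ge\ell RN(1-o(1))$. By Theorem 4,
$\ell(R-R_0)\le c(s/\ell)B\log_2e$, which is the upper bound. For fixed $\ell$ we have
$R_0=o(B)$, and the asymptotic statement follows.

For Claim 2, by~\eqref{rc} the length $\lceil(\ell+\gamma)\ln t/B\rceil$ suffices. Since
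$\ell\le\gamma$ and $2\ln2<1.4$, this proves the upper bound.
For the lower bound put $R=20B/\gamma$. The condition on $\gamma$ gives $R_0/R\le0.7$.
Suppose that $N_\epsilon(t,s,\ell)<(\log_2t)/R$ for infinitely many $t$. Append zero rows
to make the length $N=\lfloor(\log_2t)/R\rfloor$; this does not change the covering pairs.
Then~\eqref{link} and Theorem 4 give
$$
20BN=\gamma RN\le\log_2\frac1\epsilon\le\frac{4\log_2e}{0.3}\,BN(1+o(1)).
$$
This is impossible, because $4\log_2e/0.3<19.3$. $\qquad\square$

\section{Proof of Theorem 3}

\textbf{Proof of Claim 1.}\quad Write $x(P)\eq\bigcap_{j\in P}x(j)$.

{\em Upper bound.} A tuple $a\in[t]^{2\ell}$ has two halves $P$ and $P'$. Put
$y(a)\eq x(P)\cup x(P')$ and apply Theorem 4 with $d=2\ell$ and with $(s',1)$ in place of
$(s,\ell)$. Let $P_0,P_1,\dots,P_s$ be uniformly random disjoint $\ell$-sets.
Since $2s'+1\le s$,
$$
\pi(y)\le\Pr\Bigl\{x(P_0)\cup x(P_1)\subseteq\bigcup_{j=2}^s x(P_j)\Bigr\}.
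$$
On this event the supersets $\{P_1,P_2,\dots,P_s\}$ and $\{P_0,P_2,\dots,P_s\}$ have the same
outcome. The first of them is uniformly distributed, so $\hat\epsilon(X)\ge\pi(y)$.
The upper bound follows.

{\em Lower bound.} Let the entries of $X$ be independent and equal to $1$ with probability
$Q=s^{-1/\ell}$. Call an $\ell$-set {\em positive} in a row if all its entries there equal $1$.
This has probability $1/s$. Let $\p$ and $\p'$ be supersets with exactly $s-j$ common members,
where $1\le j\le s$. Let $P$ be one of the $2j$ members that are not common.

Condition on $P$ being positive in a given row. Of the other $s+j-1$ members of $\p\cup\p'$,
at most $\ell$ meet $P$, and each of these is nonpositive with probability at least $1-Q$.
Each of the rest is nonpositive with probability $1-1/s$. Decreasing functions of independent
variables are positively correlated~\cite{har}. Hence $P$ is the only positive member with
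conditional probability at least
$$
(1-Q)^\ell(1-1/s)^{s+j-1}\ge e^{-1}(1-Q)^\ell\theta_j,\qquad\theta_j\eq(1-1/s)^j.
$$
These $2j$ events are disjoint, and each makes the outcomes differ in the row. So the
outcomes coincide in all rows with probability at most $2^{-j\theta_jGN}$, where
$G\eq\frac{2\log_2e}{es}(1-Q)^\ell$.
For given $\p$ there are at most $\binom sjt^{j\ell}$ choices of $\p'$. Therefore
$$
\hat\E(s,\ell,R)\ge\min_{1\le j\le s}j(\theta_jG-\ell R)\ge\min_{1\le j\le s}j\theta_j(G-4\ell R),
$$
where we used $\theta_j\ge1/4$. The sequence $j\theta_j$ is nondecreasing for $1\le j\le s$.
This proves the lower bound when $G\ge4\ell R$, and otherwise the bound is trivial. $\qquad\square$

\medskip
\textbf{Proof of Claim 2.}\quad We have $B(s',1)\sim2/(es)$ and $R_0(s',1)=O(s^{-2}\log s)$.
Also $(1-s^{-1/\ell})^\ell\to1$ and $\lim c(q)<10/3$. Now apply Claim 1. $\qquad\square$

\section{Proof of Theorem 4}

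Put $q=s/\ell$, $g\eq\lceil(q+1)/3\rceil\le s$ and $\rho\eq R\ln2$. Define
\begin{align*}
K_1&\eq\sup_{0<Q\le1}Q^\ell(1-Q)^{s-g}\left[1+\ln\left(1+\frac1{gQ}\right)\right],\\
K_2&\eq\frac1g\,\sup_{0<Q\le1}Q^\ell(1-Q)^{s-g}\ln\frac{eg}{Q}.
\end{align*}
We need two elementary lemmas, which are proved in the Appendix. The expression $oh(p/o)$
is read as $0$ when $o=0$.

\medskip
\textbf{Lemma 1.}\quad {\em Let $0<u=u_g\le1$ and $0\le u_{r-1}\le(1-1/r)u_r$ for $r\in[g]$.
Put $o_r\eq u_r-u_{r-1}$. Then}
$$
\sum_{r=1}^g\left[h\left(\frac{u_r}r\right)-2u_rh\left(\frac1r\right)
+o_rh\left(\frac{u_r}{ro_r}\right)\right]\le u\left[1+\ln\left(1+\frac1{gu}\right)\right].
$$

\textbf{Lemma 2.}\quad {\em If $q\ge10$, then $K_1\le c(q)B$ and $K_2\le R_0\ln2$.}

\medskip
Let $\UU$ be the uniform distribution of $(a_1,\dots,a_\ell,b_1,\dots,b_s)$. We shall construct
another distribution $\PP$ of these tuples such that
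\begin{equation}\label{goal}
D(\PP\|\UU)\le K_1N,\qquad\PP(\cC)\ge1-K_2/\rho-o(1).
\end{equation}
The data processing inequality for the indicator of $\cC$ gives
$$
D(\PP\|\UU)\ge\PP(\cC)\ln\frac1{\pi(y)}-\ln2 .
$$
So the theorem follows from~\eqref{goal} and Lemma 2.

\medskip
\textbf{Step 1. The distribution $\PP$.}\quad
Choose $a\eq a_1$ and
$$
\xi\eq(a_2,\dots,a_\ell,b_{g+1},\dots,b_s)
$$
independently and uniformly. Put $Q_i\eq\Pr\{i\in y(a)\}$. Rows with $Q_i=0$ belong to no set
$y(\cdot)$ and are omitted from all sums below. Let $A=A(\xi)$ be the set of the remaining rows
that belong to all of $y(a_2),\dots,y(a_\ell)$ and to none of $y(b_{g+1}),\dots,y(b_s)$. Then
\begin{equation}\label{inA}
\Pr\{i\in A\}=Q_i^{\ell-1}(1-Q_i)^{s-g}.
\end{equation}
It remains to cover $V_g\eq y(a)\cap A$ by $y(b_1),\dots,y(b_g)$.

Give each row $i$ a label $\tau_i$, uniform on $[g]$ and independent of everything else.
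For $r=g,g-1,\dots,1$, perform the following operations.
\begin{enumerate}
\item Put $T_r\eq\{i\in V_r:\tau_i=r\}$.
\item Draw a pair $(b_r,V_r')$ from the conditional distribution of $(a,V_r)$ given $(\xi,T_r)$.
Given $(\xi,T_r)$, this pair is independent of all variables chosen before.
\item Put $V_{r-1}\eq V_r\setminus V_r'$.
\end{enumerate}
Given $\xi$, the triples $(b_r,V_r',T_r)$ and $(a,V_r,T_r)$ have the same distribution.
In particular, $b_r$ is uniform and $T_r\subseteq V_r'\subseteq y(b_r)$. So all rows of
$V_{r-1}$ have labels at most $r-1$, and $V_0=\emptyset$. Thus the inclusion in the
definition of $\cC$ always holds. Let $\PP$ be the resulting distribution of the tuples.

Write $\cG_r\eq(\xi,a,V_g,\dots,V_r,b_g,\dots,b_{r+1})$. Given $\cG_r$, the labels of the
rows of $V_r$ are independent and uniform on $[r]$. This follows by downward induction,
since step $r$ uses the labels only through $T_r$, and $V_{r-1}\subseteq V_r\setminus T_r$.
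Consequently,
\begin{equation}\label{thin}
\text{given $\cG_r$, each row of $V_r$ enters $T_r$ independently with probability $1/r$.}
\end{equation}

\textbf{Step 2. The divergence.}\quad
The pair $(\xi,a)$ is uniform, and each $b_r$ is uniform given $\xi$. So the chain rule gives
$$
D(\PP\|\UU)=\sum_{r=1}^gI(b_r;\,a,b_{r+1},\dots,b_g\mid\xi).
$$
Fix a value of $\xi$ and condition on it. The variables
$$
(a,b_{r+1},\dots,b_g)\;\to\;V_r\;\to\;T_r\;\to\;V_r'\;\to\;b_r
$$
form a Markov chain. Indeed, $T_r$ depends on $\cG_r$ only through $V_r$ by~\eqref{thin}.
The pair $(b_r,V_r')$ depends on the past only through $T_r$. Finally, $b_r$ is independent
of $T_r$ given $V_r'$, because $a$ is independent of $T_r$ given $V_r$.
Hence the $r$th term is at most $I(V_r;V_r')$.

Drop the index $r$ from $V_r,V_r',T_r$. Since $V$ and $V'$ are independent given $T$,
\begin{equation}\label{four}
\begin{split}
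I(V;V')&=I(V';T)-I(V';T\mid V)\\
&=H(T)-H(T\mid V')-H(T\mid V)+H(T\mid V,V').
\end{split}
\end{equation}
For $i\in A$ put
$$
u_{i,r}\eq\Pr\{i\in V_r\},\qquad o_{i,r}\eq\Pr\{i\in V_r\cap V_r'\}=u_{i,r}-u_{i,r-1}.
$$
By~\eqref{thin}, $\Pr\{i\in T\}=u_{i,r}/r$, and
$$
H(T\mid V)=H(T\mid V')=\sum_{i\in A}u_{i,r}\,h(1/r).
$$
Subadditivity of entropy and the inclusion $T\subseteq V\cap V'$ give
$$
H(T)\le\sum_{i\in A}h\left(\frac{u_{i,r}}r\right),\qquad
H(T\mid V,V')\le\sum_{i\in A}o_{i,r}\,h\left(\frac{u_{i,r}}{r\,o_{i,r}}\right).
$$
The same inclusion shows that $o_{i,r}\ge u_{i,r}/r$. Also $u_{i,g}=Q_i$. So Lemma 1 applies
to each row $i\in A$, and
$$
\sum_{r=1}^gI(V_r;V_r')\le\sum_{i\in A}Q_i\left[1+\ln\left(1+\frac1{gQ_i}\right)\right].
$$
Averaging over $\xi$ with the help of~\eqref{inA} gives $D(\PP\|\UU)\le K_1N$.

\medskip
\textbf{Step 3. Distinctness.}\quad
We show that, with the required probability, all the sets $T_r$ lie in a family of size
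much smaller than $t$. Such a set cannot determine any entry of $a$.

Put $\Lambda\eq\rho N-\ln N$, which is positive for large $N$. Define
$$
m\eq\frac1g\sum_{i\in A}Q_i,\qquad
\cT(\xi)\eq\Bigl\{T\subseteq A:\ m+\sum_{i\in T}\ln\frac g{Q_i}\le\Lambda\Bigr\}.
$$
Each $T\in\cT(\xi)$ satisfies $\prod_{i\in T}(Q_i/g)\ge e^{m-\Lambda}$. On the other hand,
$$
\sum_{T\subseteq A}\prod_{i\in T}\frac{Q_i}g=\prod_{i\in A}\left(1+\frac{Q_i}g\right)\le e^m.
$$
Hence
\begin{equation}\label{few}
|\cT(\xi)|\le e^\Lambda\le t/N.
\end{equation}
Now let
$$
Y_r\eq\sum_{i\in V_g:\ \tau_i=r}\ln\frac g{Q_i},\qquad W\eq m+\max_{r\in[g]}Y_r .
$$
All summands are nonnegative and $T_r\subseteq\{i\in V_g:\tau_i=r\}$. So $W\le\Lambda$
implies that $T_r\in\cT(\xi)$ for all $r$.

Given $(\xi,a)$, each $Y_r$ has mean $\overline Y\eq\frac1g\sum_{i\in V_g}\ln(g/Q_i)$ and
variance at most $\frac1g\sum_{i\in V_g}\ln^2(g/Q_i)$. Therefore
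$$
\Ex\max_r(Y_r-\overline Y)\le\Bigl(\sum_r\Ex(Y_r-\overline Y)^2\Bigr)^{1/2}
\le\Bigl(\sum_iQ_i\ln^2\frac g{Q_i}\Bigr)^{1/2}=O(\sqrt N),
$$
because $Q\ln^2(g/Q)$ is bounded on $(0,1]$. By~\eqref{inA},
$$
\Ex(m+\overline Y)=\frac1g\sum_iQ_i^\ell(1-Q_i)^{s-g}\ln\frac{eg}{Q_i}\le K_2N .
$$
Markov's inequality now yields
\begin{equation}\label{markov}
\Pr\{W>\Lambda\}\le K_2/\rho+o(1).
\end{equation}

Put $n\eq d(s+\ell)$. The pair $(\xi,a)$ and each single tuple $b_r$ are uniform. So the
probability of a repeated entry inside $(\xi,a)$ or inside one of the $b_r$ is at most $n^2/t$.

Let $F_r$ be the set of entries of $\xi,a,b_{r+1},\dots,b_g$. It is determined by $\cG_r$.
A uniform tuple has an entry in a fixed set of size at most $n$ with probability at most $dn/t$.
Given $\cG_r$ and $T_r=T$, the distribution of $b_r$ is that of a uniform tuple conditioned on
an event of probability $\Pr\{T_r=T\mid\xi\}$. Hence
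$$
\Pr\{b_r\text{ has an entry in }F_r\mid\cG_r,\,T_r=T\}\le\frac{dn}{t\,\Pr\{T_r=T\mid\xi\}}.
$$
Average over $\cG_r$ given $\xi$ and $T_r=T$, multiply by $\Pr\{T_r=T\mid\xi\}$, and sum over
$T\in\cT(\xi)$. By~\eqref{few},
$$
\Pr\{T_r\in\cT(\xi)\text{ and $b_r$ has an entry in }F_r\}\le dn/N .
$$
Together with~\eqref{markov}, this gives
$$
1-\PP(\cC)\le\frac{K_2}\rho+o(1)+\frac{n^2}t+\frac{gdn}N=\frac{K_2}\rho+o(1).
$$
The error terms are uniform in $y$ and in $t\ge2^{RN}$. This proves~\eqref{goal} and the
theorem. $\qquad\square$

\section{Appendix}

\textbf{Proof of Lemma 1.}\quad Let $\kappa_r$ be the $r$th summand. For $r\ge1$ put
$$
\Phi_r(v)\eq v\ln\frac e{rv},\qquad\Phi_r(0)\eq0,
$$
and let $\Phi_0\eq0$. We claim that
\begin{equation}\label{step}
\kappa_r\le\Phi_r(u_r)-\Phi_{r-1}(u_{r-1})+o_r\ln(1+gu).
\end{equation}
If $u_r=0$, both sides vanish. If $r=1$, then $u_0=0$ and
$\kappa_1=h(u_1)\le u_1\ln(e/u_1)=\Phi_1(u_1)$.

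Now let $r\ge2$ and $u_r>0$. Put
$$
p\eq u_r/r,\qquad v\eq(r-1)p,\qquad\delta\eq v-u_{r-1}\ge0,\qquad z\eq(r-1)v\le gu .
$$
Then $o_r=p+\delta$. Since $h(p)\le p\ln(e/p)$ and $rh(1/r)=r\ln r-(r-1)\ln(r-1)$,
\begin{equation}\label{a1}
\begin{split}
h(p)-2u_rh(1/r)&\le p\ln\frac ep-2rp\ln r+2(r-1)p\ln(r-1)\\
&=\Phi_r(u_r)-\Phi_{r-1}(v).
\end{split}
\end{equation}
Gibbs' inequality, applied with the distribution $\bigl(\frac1{1+z},\frac z{1+z}\bigr)$, gives
\begin{equation}\label{a2}
o_rh(p/o_r)\le p\ln(1+z)+\delta\ln\frac{1+z}z=o_r\ln(1+z)+\delta\ln\frac1z .
\end{equation}
The function $\Phi_{r-1}$ is concave, and its derivative at $v$ is $\ln(1/z)$. So
\begin{equation}\label{a3}
\delta\ln\frac1z\le\Phi_{r-1}(v)-\Phi_{r-1}(u_{r-1}).
\end{equation}
Inequalities~\eqref{a1}--\eqref{a3} imply~\eqref{step}. Since $\sum_ro_r=u$, summation over
$r$ gives
$$
\sum_{r=1}^g\kappa_r\le u\ln\frac e{gu}+u\ln(1+gu)=u\left[1+\ln\left(1+\frac1{gu}\right)\right].
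\qquad\square
$$

\textbf{Proof of Lemma 2.}\quad Put $Q_0\eq1/(q+1)$, so that $B=Q_0^\ell(1-Q_0)^s$, and write
$Q=wQ_0$. We have $(q+1)/3\le g\le(q+4)/3$. Hence $1-g/q\ge\beta\ge8/15$, with $\beta$ as
in~\eqref{const}. Further,
$$
(1-Q)^{s-g}=(1-Q_0)^s\left(1+\frac1q\right)^g\left(1+\frac{1-w}q\right)^{s-g}
\le(1-Q_0)^s\,e^{\ell(1-w)+gw/q}.
$$
Since $we^{1-w}\le1$, we obtain
\begin{equation}\label{envelope}
Q^\ell(1-Q)^{s-g}\le B\,(we^{1-w})^\ell e^{gw/q}\le B\,w\,e^{1-\beta w}.
\end{equation}

To bound $K_1$, note that $gQ\ge w/3$. The function $w[1+\ln(1+3/w)]$ is concave, and its
tangent at $w=1$ is $\frac34+c_0w$. Therefore
$$
K_1\le B\max_w\left(\tfrac34+c_0w\right)e^{1-\beta w}
=B\,\frac{c_0}\beta\exp\left\{\frac{3\beta}{4c_0}\right\}=c(q)B .
$$

To bound $K_2$, write $\ln(eg/Q)=\ln\bigl(eg(q+1)\bigr)+\ln(1/w)$. For $q\ge10$ we have
$eg(q+1)\le1.4\,q^2$. Also $we^{1-\beta w}\le1/\beta\le15/8$ and $w\ln(1/w)\,e^{1-\beta w}\le1$.
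By~\eqref{envelope},
$$
K_2\le\frac{3B}q\left[\frac{15}8\ln(1.4\,q^2)+1\right]\le\frac Bq\,(11.25\ln q+5)
\le\frac{14B\ln q}q=R_0\ln2 .\qquad\square
$$

\end{document}
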